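# LOOKING ONE STEP BACK: A SHORT CONVERGENCE PROOF FOR POWERED STOCHASTIC GRADIENT DESCENT WITH MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the non-convex convergence theorem for *PowerSGD* and its momentum variant *PowerSGDM*, with the original assumptions, learning rate and constants. The proof applies the usual quadratic upper bound at the current iterate to both the next iterate and the previous one. When the two inequalities are added with weights $1$ and $\beta$, the momentum term cancels exactly. No auxiliary iterate, Lyapunov function or expansion of the momentum into past gradients is needed. One argument covers exact and stochastic gradients, with and without momentum.

## 1 INTRODUCTION

The Powerball method (Yuan et al., 2016) replaces each coordinate of the gradient by its signed $\gamma$-th power. The stochastic versions, PowerSGD and PowerSGDM, were introduced in the manuscript Anonymous (n.d.), a version of which appeared as Zhou et al. (2020). We call this manuscript the *source paper* and follow its numbering. Its main result, Theorem 3.2, bounds the average squared $(1+\gamma)$-norm of the stochastic gradients by $O(1/T)$ after $T$ steps with mini-batches of size $T$. The heavy-ball momentum (Polyak, 1964) enters the bound only through a factor $\frac{1+\beta}{1-\beta}$.

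Most of the original proof is spent on the momentum. It tracks the objective along the auxiliary points $z_t=x_t+\frac{\beta}{1-\beta}v_t$, where $v_t$ is the velocity. The gradients are sampled at $x_t$, so this creates an error $\nabla f(z_t)-\nabla f(x_t)$ that must be separated out, estimated and balanced against the other terms. In our proof this error never arises.

**Related Works:** The auxiliary points $z_t$ are a standard tool for momentum methods (Ghadimi et al., 2015; Yang et al., 2016; Yan et al., 2018). Liu et al. (2020) and Mai & Johansson (2020) build Lyapunov functions around them. Other analyses work directly with the iterates. Défossez et al. (2022) and Zhang et al. (2026) expand the momentum into past gradients and estimate the resulting nested geometric sums. Closest in spirit to our proof is Alacaoglu et al. (2020), who avoid $z_t$ by writing the new gradient as a weighted difference of two consecutive momentum vectors. We use the same identity. Their non-convex theorem concerns AMSGrad with bounded gradients and does not give the bound considered here.

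Comparison with the previous iterate also has precedents. Convex analyses such as Ghadimi et al. (2015) bound $\nabla f(x_t)\cdot(x_t-x_{t-1})$ from below by $f(x_t)-f(x_{t-1})$. We bound this inner product from above, using smoothness in place of convexity. Khanh et al. (2025) combine an upper and a lower quadratic bound at a common extrapolated point.

The learning rate and the final uses of Young's and Hölder's inequalities come from the source paper, and the convexity estimate for a moving average is standard. All of these steps are written out below. Table 1 shows what has changed.

Table 1: Ingredients of the two proofs of Theorem 3.2.

| Task | Source paper | This paper |
|---|---|---|
| Remove the momentum term | Pass to $z_t$, split off the gradient error by Young's inequality with a free weight, apply the Lipschitz bound, optimize the weight | Add two instances of one inequality |
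| Bound the velocities | Separate lemma using induction, Cauchy–Schwarz and an exchange of sums | One use of convexity |
| Reach $f^\star$ | $f(z_{T+1})\ge f^\star$ | Let the velocity decay and use $f(x_\infty)\ge f^\star$ |
| Handle the noise and $\gamma$ | Young and Hölder | The same, with no dependence on $\beta$ |

**Contributions:**

1. We prove a deterministic inequality for the heavy-ball recursion with arbitrary inputs (Lemma A.1). The factor $\frac{1+\beta}{1-\beta}$ appears without tuning: two quadratic errors add to give $1+\beta$, and two telescoping sums subtract to give $1-\beta$.
2. We deduce Theorems 3.1 and 3.2 of the source paper in full. Only the upper half of the smoothness assumption is used.

**Outline:** Section 2 recalls the algorithms, Section 3 states the theorems, and Section 4 concludes. The entire proof is in Supplementary Material A.

**Notation:** We write $a\cdot b$ for the inner product on $\mathbb R^n$, $\|a\|$ for the Euclidean norm, $\|a\|_r$ for the $\ell_r$ norm, and $\mathbf 1$ for the all-ones vector. Throughout, $\gamma\in[0,1]$ and $p=\frac{1+\gamma}{1-\gamma}$, with $p=\infty$ when $\gamma=1$.

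## 2 ALGORITHMS

Let $f:\mathbb R^n\to\mathbb R$ be differentiable with $f^\star=\inf f>-\infty$. Both methods start from a fixed $x_1$ and use a mini-batch estimate $g_t$ of $\nabla f(x_t)$ at step $t$.

### 2.1 PowerSGD

Let $\sigma_\gamma(z)=\operatorname{sign}(z)|z|^\gamma$ act coordinatewise, with $\sigma_\gamma(0)=0$. PowerSGD is the iteration

$$x_{t+1}=x_t-\alpha_t\sigma_\gamma(g_t). \tag{1}$$

### 2.2 PowerSGDM

For $\beta\in[0,1)$, PowerSGDM is the iteration

$$v_{t+1}=\beta v_t-\alpha_t\sigma_\gamma(g_t),\qquad x_{t+1}=x_t+v_{t+1}. \tag{2}$$

As in the source paper's proof, $v_1=0$ and the adaptive learning rate is

$$\alpha_t=\frac{(1-\beta)^2}{L(1+\beta)}\,\frac{g_t\cdot\sigma_\gamma(g_t)}{\|\sigma_\gamma(g_t)\|^2}, \tag{3}$$

where $L$ is the constant in Assumption 3.1. If $g_t=0$, the value of $\alpha_t$ is irrelevant. Iteration (1) is the case $\beta=0$.

## 3 CONVERGENCE ANALYSIS

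We work under the two hypotheses of the source paper.

**Assumption 3.1** *The gradient $\nabla f$ is Lipschitz in the Euclidean norm, with constant $L>0$.*

Integrating $\nabla f$ along the segment from $x$ to $x+h$ gives the familiar bound

$$f(x+h)-f(x)\le\nabla f(x)\cdot h+\frac L2\|h\|^2\qquad(x,h\in\mathbb R^n). \tag{4}$$

**Assumption 3.2** *Oracle calls use independent randomness. A call at any $x$ returns a vector $g(x,\xi)$ with mean $\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\hat\sigma^2$.*

For a run of $T$ steps, $g_t$ is the average of $T$ calls at $x_t$. Given the past, the error $e_t=g_t-\nabla f(x_t)$ is an average of $T$ independent centered vectors. The cross terms in its squared norm have mean zero, so

$$\mathbb E\|e_t\|^2\le\hat\sigma^2/T. \tag{5}$$

### 3.1 Convergence analysis of PowerSGD

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, run (1) for $T$ steps with mini-batch size $T$ and learning rate (3) at $\beta=0$. Then, for every $\gamma\in[0,1]$ and $\varepsilon\in(0,1)$,*

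$$\mathbb E\left[\frac1T\sum_{t=1}^T\|g_t\|_{1+\gamma}^2\right]\le\frac{2\|\mathbf 1\|_p}{T}\left[\frac{L(f(x_1)-f^\star)}{1-\varepsilon}+\frac{\hat\sigma^2}{2\varepsilon(1-\varepsilon)}\right].$$

This is the case $\beta=0$ of the next theorem.

### 3.2 Convergence analysis of PowerSGDM

**Theorem 3.2** *Under Assumptions 3.1 and 3.2, run (2) for $T$ steps with mini-batch size $T$ and learning rate (3). Then, for every $\beta\in[0,1)$, $\gamma\in[0,1]$ and $\varepsilon\in(0,1)$,*

$$\mathbb E\left[\frac1T\sum_{t=1}^T\|g_t\|_{1+\gamma}^2\right]\le\frac{2\|\mathbf 1\|_p}{T}\left[\frac{L(f(x_1)-f^\star)}{1-\varepsilon}\,\frac{1+\beta}{1-\beta}+\frac{\hat\sigma^2}{2\varepsilon(1-\varepsilon)}\right].$$

Supplementary Material A contains the proof.

**Remark 3.1** *Taking $\hat\sigma=0$ and letting $\varepsilon\to0$ gives the two exact-gradient results of the source paper, its Theorems A.1 and B.1.*

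**Remark 3.2** *Assumption 3.1 is used only through (4). Both theorems therefore hold for every differentiable $f$ that is bounded below and satisfies (4), however negative its curvature. For $\beta>0$, the original proof also uses the Lipschitz bound on $\nabla f(z_t)-\nabla f(x_t)$.*

**Remark 3.3** *The conditional Jensen inequality gives $\mathbb E\|\nabla f(x_t)\|_{1+\gamma}^2\le\mathbb E\|g_t\|_{1+\gamma}^2$. Hence the same bounds hold for the true gradients, without the norm-equivalence factor in Section B.3 of the source paper.*

## 4 CONCLUSION

The convergence theorem for PowerSGDM follows from applying the quadratic upper bound forward and backward along the trajectory. This treatment of momentum assumes nothing about the update directions, so it is also available for other gradient transformations followed by heavy-ball averaging.

## REFERENCES

Ahmet Alacaoglu, Yura Malitsky, Panayotis Mertikopoulos, and Volkan Cevher. A new regret analysis for Adam-type algorithms. In *ICML*, 2020. arXiv:2003.09729.

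Anonymous. PowerSGD: Powered stochastic gradient descent methods for accelerated non-convex optimization. Manuscript submitted for double-blind review, n.d.

Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022. arXiv:2003.02395.

Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015. arXiv:1412.7457.

Pham Duy Khanh, Boris Mordukhovich, and Dat Ba Tran. Convergence of first-order algorithms with momentum from the perspective of an inexact gradient descent method. arXiv:2505.03050, 2025.

Yanli Liu, Yuan Gao, and Wotao Yin. An improved analysis of stochastic gradient descent with momentum. In *NeurIPS*, 2020. arXiv:2007.07989.

Vien V. Mai and Mikael Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. In *ICML*, 2020. arXiv:2002.05466.

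Boris T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

Yan Yan, Tianbao Yang, Zhe Li, Qihang Lin, and Yi Yang. A unified analysis of stochastic momentum methods for deep learning. arXiv:1808.10396, 2018.

Tianbao Yang, Qihang Lin, and Zhe Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

Ye Yuan, Mu Li, Jun Liu, and Claire J. Tomlin. On the Powerball method for optimization. arXiv:1603.07421, 2016.

Jiawei Zhang, Qitan Shi, and Yuantao Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

Beitong Zhou, Jun Liu, Weigao Sun, Ruijuan Chen, Claire Tomlin, and Ye Yuan. pbSGD: Powered stochastic gradient descent methods for accelerated non-convex optimization. In *IJCAI*, pp. 3258–3266, 2020.

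## SUPPLEMENTARY MATERIAL

## A CONVERGENCE ANALYSIS OF POWERSGD AND POWERSGDM

Throughout, let $K=L\,\dfrac{1+\beta}{1-\beta}$.

### A.1 A deterministic inequality

**Lemma A.1** *Let $u_1,\dots,u_T\in\mathbb R^n$ be arbitrary, let $v_1=0$, and let*

$$v_{t+1}=\beta v_t-(1-\beta)\frac{u_t}{K},\qquad x_{t+1}=x_t+v_{t+1}. \tag{6}$$

*If $f$ satisfies (4), then*

$$\sum_{t=1}^T\Big(2\nabla f(x_t)\cdot u_t-\|u_t\|^2\Big)\le2K\big(f(x_1)-f^\star\big).$$

**Proof:** Put $x_0=x_1$, and continue (6) with $u_t=0$ for $t>T$. The velocity then decays geometrically. Hence $x_t$ converges to a point $x_\infty$, and $V=\sum_{t\ge1}\|v_t\|^2=\sum_{t\ge1}\|v_{t+1}\|^2$ is finite.

Apply (4) at $x_t$ with $h=v_{t+1}$ and with $h=-v_t$:

$$\begin{aligned}
f(x_{t+1})-f(x_t)&\le\phantom{-}\nabla f(x_t)\cdot v_{t+1}+\tfrac L2\|v_{t+1}\|^2,\\
f(x_{t-1})-f(x_t)&\le-\nabla f(x_t)\cdot v_t+\tfrac L2\|v_t\|^2.
\end{aligned}$$

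Add $\beta$ times the second line to the first, use $v_{t+1}-\beta v_t=-(1-\beta)u_t/K$, and sum over $t\ge1$. Both differences on the left telescope, giving

$$(1-\beta)\big(f(x_\infty)-f(x_1)\big)\le-\frac{1-\beta}{K}\sum_{t=1}^T\nabla f(x_t)\cdot u_t+\frac{L(1+\beta)}{2}V.$$

Multiplying by $2K/(1-\beta)$ and using $f(x_\infty)\ge f^\star$, we get

$$2\sum_{t=1}^T\nabla f(x_t)\cdot u_t-K^2V\le2K\big(f(x_1)-f^\star\big).$$

Finally, convexity of the squared norm in (6) gives $\|v_{t+1}\|^2\le\beta\|v_t\|^2+(1-\beta)\|u_t\|^2/K^2$. Summing over $t\ge1$ yields $K^2V\le\sum_{t=1}^T\|u_t\|^2$, and the lemma follows. ■

### A.2 Convergence of PowerSGDM (Proof of Theorems 3.1 and 3.2)

**Proof:** Let $u_t$ be the orthogonal projection of $g_t$ onto the span of $\sigma_\gamma(g_t)$:

$$u_t=\frac{g_t\cdot\sigma_\gamma(g_t)}{\|\sigma_\gamma(g_t)\|^2}\,\sigma_\gamma(g_t),\qquad\text{with }u_t=0\text{ if }g_t=0.$$

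With learning rate (3), iteration (2) is exactly (6), so Lemma A.1 applies to every realization of the run. Since $g_t\cdot u_t=\|u_t\|^2$ and $\nabla f(x_t)=g_t-e_t$, Young's inequality gives

$$2\nabla f(x_t)\cdot u_t-\|u_t\|^2=\|u_t\|^2-2e_t\cdot u_t\ge(1-\varepsilon)\|u_t\|^2-\frac{\|e_t\|^2}{\varepsilon}. \tag{7}$$

For $g_t\ne0$ we have $\|\sigma_\gamma(g_t)\|^2\le\|\mathbf 1\|_p\|g_t\|_{1+\gamma}^{2\gamma}$. When $0<\gamma<1$, this is Hölder's inequality with exponents $p$ and $\frac{1+\gamma}{2\gamma}$. When $\gamma=0$ it reads $\|\operatorname{sign}(g_t)\|^2\le n$, and when $\gamma=1$ it is an equality. Therefore

$$\|u_t\|^2=\frac{\|g_t\|_{1+\gamma}^{2+2\gamma}}{\|\sigma_\gamma(g_t)\|^2}\ge\frac{\|g_t\|_{1+\gamma}^2}{\|\mathbf 1\|_p}, \tag{8}$$

and the inequality between the outer terms also holds for $g_t=0$. Substituting (7) and (8) into Lemma A.1 gives

$$\frac{1-\varepsilon}{\|\mathbf 1\|_p}\sum_{t=1}^T\|g_t\|_{1+\gamma}^2\le2K\big(f(x_1)-f^\star\big)+\frac1\varepsilon\sum_{t=1}^T\|e_t\|^2.$$

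By (5), the last sum has expectation at most $\hat\sigma^2$. Taking expectations and multiplying by $\frac{\|\mathbf 1\|_p}{(1-\varepsilon)T}$ proves Theorem 3.2. Setting $\beta=0$ gives Theorem 3.1. ■
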